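# Near-Optimal Length–Time Trade-offs for Learning Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long trajectories must be for a mixture of $k$ Markov chains on $S$ states to be learnable in polynomial time. Length $O(\log k)$ suffices statistically, but known efficient algorithms rely on rapid mixing, rank conditions, or length growing with $S$. For every even $m$, we give an algorithm that runs in time $(SH)^{O(m)}$ on trajectories of length $H$ and predicts the transitions of a fresh trajectory with error $O(k^{1/m}\sqrt{m/H})$. It makes no assumption on the chains. We prove a statistical query lower bound that matches the exponent up to a constant factor. In this model, length $k^{\alpha}$ therefore suffices for polynomial time for every $\alpha>0$, and length $k^{o(1)}$ does not. For separated chains, the same trade-off governs density estimation.

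## 1 Introduction

Sequential data are often pooled from sources with different dynamics, such as the users of a website or the patients of a hospital. A basic model for such data is a *mixture of Markov chains* (Batu et al., 2004; Gupta et al., 2016). Each trajectory is generated by one of $k$ unknown chains on $S$ states, and the learner is not told which one. Trajectories are plentiful, but their length $H$ may be far too small to estimate a chain from any one of them.

Short trajectories are not a statistical obstacle. When $H\gtrsim \varepsilon^{-2}\log k$, polynomially many samples suffice to learn a rule that reads a fresh trajectory and predicts its transitions to average error $\varepsilon$ (Proposition 2.1). Efficient algorithms have needed much more. For example, Kausik et al. (2023) assume that the chains are separated and mix in time $t_{\rm mix}$, and use trajectories of length about $k^{3/2}t_{\rm mix}$. This leaves a basic question open:

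> *What trajectory length is necessary and sufficient for learning a mixture of $k$ arbitrary Markov chains in polynomial time?*

Our starting point is the work of Chen, Daskalakis, Golowich and Rakhlin (2024) on latent MDPs. They show by a dimension count that many components can be pairwise separated while their low-order moments cancel. They also show that, on long trajectories, one part reveals the label and the other can be learned as if the label were known. They use these ideas to locate a *statistical* threshold for reinforcement learning, and do not consider the running time of estimation. We show that a count of the same kind, used in both directions, locates the *computational* threshold.

**Our contributions.** For $H\gtrsim\varepsilon^{-2}\log (2k)$, the complexity is governed by
$$\mathfrak m=\left\lceil\frac{\log 2k}{\log(\varepsilon^2H/\log 2k)}\right\rceil .$$

- Every mixture can be learned to prediction error $\varepsilon$ in time $(SH)^{O(\mathfrak m)}$ by a statistical query (SQ) algorithm (Corollary 4.3). No mixing, separation, rank or minimum-weight condition is needed. The time is polynomial when $\varepsilon^2H\ge k^{\alpha}$, for any fixed $\alpha>0$.
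- When $S\ge H^5$, every SQ algorithm has complexity $S^{\Omega(\mathfrak m)}$ (Theorem 3.1). At constant accuracy, this holds even for chains that are separated at every state (Theorem 3.2).
- In the setting of Kausik et al., we reduce the length needed for polynomial-time clustering from about $k^{3/2}t_{\rm mix}$ to about $k^\alpha+t_{\rm mix}$ (Corollary 4.4).
- For separated chains we learn the whole trajectory distribution in total variation, with the same trade-off (Theorem 5.1).

The lower bounds are unconditional but restricted to SQ algorithms. The hard chains do not mix within a trajectory, so we make no optimality claim for rapidly mixing chains.

### 1.1 Related works

**Mixtures of dynamical systems.** Gupta et al. (2016) use very short trajectories under rank conditions. Kwon et al. (2021) assume separation together with a warm start or spectral conditions. Kausik et al. (2023), building on Chen and Poor (2022), and Lee et al. (2025) assume ergodicity. These methods can need far fewer trajectories than ours when their assumptions hold.

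**Prediction with hidden states.** Sharan et al. (2018) predict any hidden Markov model from a short window. At total variation error $\varepsilon$, the exponent of their running time is $\varepsilon^{-2}$ times the logarithm of the number of hidden states. They give evidence of hardness through planted constraint satisfaction problems (Feldman et al., 2018). We borrow their device of hiding a codeword behind secret signs.

**Trade-offs from higher moments.** Rates of the form $k^{1/m}$ appear in Gaussian clustering (Hopkins and Li, 2018; Kothari et al., 2018) and in regression from i.i.d. batches (Kong et al., 2020; Diakonikolas et al., 2025). For spherical Gaussians, Li and Liu (2022) beat this trade-off. Our lower bound shows that SQ algorithms cannot do so for Markov chains.

**Boosting and limited independence.** Our update rule is that of multicalibration (Hébert-Johnson et al., 2018). Elementary symmetric polynomials were used for tail bounds by Schmidt et al. (1995). We combine the two, training a predictor until its own residuals are nearly uncorrelated at order $m$.

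## 2 Preliminaries

**Mixtures of Markov chains.** Let $\mathcal S$ be a set of $S\ge2$ states. A trajectory is $x=(s_0,\dots,s_H)$. A chain with initial law $\nu$ and transition matrix $P$ induces the law $\mathbb P_{\nu,P}$ on trajectories. The learner receives independent samples from
$$D=\sum_{j}w_j\,\mathbb P_{\nu_j,P_j},$$
a mixture of at most $k$ chains, where $k\ge2$. We write $J$ for the hidden label of a trajectory. Following Kwon et al. (2021), the mixture is *$\delta$-strongly separated* if $\mathrm{TV}(P_j(\cdot|s),P_l(\cdot|s))\ge\delta$ for all $j\ne l$ and all $s$.

**Learning goal.** A *predictor* $p$ maps each history $s_{0:t-1}$ to a distribution $p_t$ on $\mathcal S$. Its error against $P$ on a trajectory is
$$\mathrm{err}_P(x)=\frac1H\sum_{t=1}^H \mathrm{TV}\big(p_t,\,P(\cdot|s_{t-1})\big).$$
Its *risk* is $\mathbb E[\mathrm{err}_{P_J}(x)]$ on a fresh trajectory. Unlike parameter recovery, this goal is meaningful for every mixture. The following benchmark is standard.

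**Proposition 2.1.** If $H\ge2\varepsilon^{-2}\log k$, a computationally unbounded learner attains risk at most $\varepsilon$ with probability $3/4$ from $O(kS^2\varepsilon^{-2}\log(kSH/\varepsilon))$ trajectories.

**Statistical queries.** An SQ algorithm with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions $\phi$ from trajectories to $[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb E_D\phi$. Its complexity is the larger of $1/\tau$ and the number of queries.

**Miscellaneous notation.** Let $C_0=(5\cdot224^2)^2$. For $\ell\ge1$ and $T\ge C_0\ell$, define
$$\mathfrak m(\ell,T)=\lceil \ell/\log(T/\ell)\rceil .$$
We write $e_m(z)=\sum_{|I|=m}\prod_{t\in I}z_t$, and $\mathbf e_s$ for the point mass at $s$. Constants are not optimized.

## 3 Intractability of mixtures with short trajectories

We first show that efficient SQ algorithms cannot reach the benchmark of Proposition 2.1.

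**Theorem 3.1.** Let $\varepsilon\in(0,1/16]$, $\varepsilon^2H\ge C_0\log2k$ and $S\ge H^5$. Put $\mathfrak m=\mathfrak m(\log 2k,\varepsilon^2H)$ and $c=1/400$. No SQ algorithm with tolerance at least $S^{-c\mathfrak m}$ and at most $2^{cS^{1/4}}$ queries attains risk at most $\varepsilon$ with probability $3/4$ on every mixture.

Since $\mathfrak m\le H\le S^{1/5}$, the SQ complexity is $S^{\Omega(\mathfrak m)}$. Some lower bound on $S$ is needed: when $H\gg S^2/\varepsilon^2$, each trajectory can estimate its own chain.

**Theorem 3.2.** For $\varepsilon=1/16$, Theorem 3.1 holds for uniformly weighted, $1/8$-strongly separated mixtures. On this class, no such algorithm can output a distribution within total variation $1/2$ of $D$ with probability $3/4$ either.

**Proof idea.** Chen et al. (2024) repeat one separated family at every step and match its moments. The label then stays hidden only until it becomes statistically decodable. We shift the family over time, and cancel only moments that involve distinct times. At order $d$ there are roughly $(H/d)^{O(d)}$ such constraints, and $k$ components can satisfy them when this number is below $k$.

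**Proposition 3.3.** Let $r\ge1$, $b=12r\le B$ and $d=\lfloor r/(8\log_2(B/r))\rfloor$. There are functions $\chi_{t,i}:\mathbb F_2^r\to\{\pm1\}$, for $t\in[B]$ and $i\in[b]$, such that:

1. For all $t$ and $u\ne u'$, we have $\chi_{t,i}(u)\ne\chi_{t,i}(u')$ for at least $b/4$ indices $i$.
2. For all $I\subseteq[B]$ with $1\le|I|\le d$ and all $(i_t)_{t\in I}$, we have $\mathbb E_u\prod_{t\in I}\chi_{t,i_t}(u)=0$, where $u$ is uniform.

Masking these signals with secret signs makes a surviving moment of order $d+1$ cost $S^{\Omega(d+1)}$ to find. The proofs are in Appendix C.

## 4 Learning arbitrary mixtures with long trajectories

The algorithm rests on a converse to Proposition 3.3: on long trajectories, low-order moments cannot hide a component. This comes from a deterministic inequality.

**Proposition 4.1.** For even $m$ with $2\le m\le H$ and all $z\in[-1,1]^H$,
$$\Big(\sum_t z_t\Big)^m\le 2^{m/2}\,m!\,e_m(z)+2(8mH)^{m/2}.$$

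Think of $z_t$ as the residual of a predictor in the direction of one chain. If that chain is predicted badly, $e_m(z)$ is large on its trajectories. On all other trajectories, $e_m(z)$ cannot be very negative. So some product of $m$ residuals has nonzero mean, and this product tells us how to improve the predictor.

**Algorithm.** For a predictor $p$ and an index $\kappa=(s,s',v)\in\mathcal S^2\times\{0,\dots,SH\}$, define
$$\xi_{t,\kappa}=\mathbf 1\{s_{t-1}=s,\ \lfloor SH\,p_t(s')\rfloor=v\}\cdot\big(\mathbf 1\{s_t=s'\}-p_t(s')\big).$$
There are $F=S^2(SH+1)$ indices $\kappa$. The features change whenever $p$ changes.

> **Algorithm 1: Residual Moment Boosting**
>
> **Input:** an even degree $m$.
>
> **Initialize:** $\eta=\frac13(F\sqrt H)^{-m}$, and let every $p_t$ be uniform.
>
> **Repeat:**
> 1. For all $t_1<\dots<t_m$ and $\kappa_1,\dots,\kappa_m$, estimate $\mathbb E_D\prod_i\xi_{t_i,\kappa_i}$ to accuracy $\eta$.
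> 2. If every estimate lies in $[-2\eta,2\eta]$, output $p$.
> 3. Otherwise take an estimate outside this interval, with sign $\varsigma$. Write $t=t_m$ and $\kappa_m=(s,s',v)$, and set
> $$g=\varsigma\cdot\mathbf 1\{s_{t-1}=s,\ \lfloor SH\,p_t(s')\rfloor=v\}\prod_{i<m}\xi_{t_i,\kappa_i}.$$
> 4. Replace $p_t$ by the Euclidean projection of $p_t+\eta g\,\mathbf e_{s'}$ onto the simplex. Leave the predictions at other times unchanged.

The function $g$ depends only on $s_{0:t-1}$, so each update yields a valid predictor.

**Guarantees.** The main guarantee does not require $D$ to be a mixture of Markov chains.

**Theorem 4.2.** Let $D$ be any distribution on trajectories, and let $m$ be even with $2\le m\le H$. Algorithm 1 is an SQ algorithm with tolerance $(SH)^{-O(m)}$ and running time $(SH)^{O(m)}$, and its output can be evaluated in that time. For every chain $(\nu,P)$ and every $w>0$ such that $D\ge w\,\mathbb P_{\nu,P}$ pointwise,
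$$\big(\mathbb E_{\nu,P}[\mathrm{err}_P^m]\big)^{1/m}\le 7\,w^{-1/m}\sqrt{m/H}.$$
Given samples, it succeeds with probability $1-\beta$ in time $(SH)^{O(m)}\log(2/\beta)$.

Thus a chain that generates a fraction $w$ of the data is learned whatever the distribution of the remaining data.

**Corollary 4.3.** For a mixture of $k$ chains, the output satisfies
$$\mathbb E[\mathrm{err}_{P_J}^m]\le k\,(49m/H)^{m/2}.\tag{1}$$
In particular, if $\varepsilon\le1$ and $\varepsilon^2H\ge C_0\log 2k$, risk $\varepsilon$ is attained in time $(SH)^{O(\mathfrak m(\log2k,\,\varepsilon^2H))}$.

Under the conditions of Theorem 3.1, the SQ complexity is therefore $S^{\Theta(\mathfrak m)}$.

The proof uses only that, under the chain of interest, the next state has law $P(\cdot|s_{t-1})$ given the past. It therefore also covers mixtures of MDPs with $A$ actions, logged under arbitrary history-dependent policies. One replaces $s$ by a state–action pair in $\kappa$, and the time becomes $(SAH)^{O(m)}$.

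### 4.1 Clustering with frequently visited states

**Corollary 4.4.** Suppose there are sets $\mathcal F_j\subseteq\mathcal S$ such that:

- With probability $1-\varepsilon$, each state of $\mathcal F_J$ occurs at least $\lambda H$ times among $s_0,\dots,s_{H-1}$.
- For all $j\ne l$, some $s\in\mathcal F_j\cap\mathcal F_l$ has $\mathrm{TV}(P_j(\cdot|s),P_l(\cdot|s))\ge\delta$.

Let $m\ge2$ be even and $H\ge1225\,m\,(k/\varepsilon)^{2/m}/(\lambda\delta)^2$. In time $(SH)^{O(m)}$ one can learn a test of whether two trajectories have the same label. It is correct whenever both labelled trajectories avoid a fixed event of probability at most $2\varepsilon$.

For chains with mixing time $t_{\rm mix}$, take $\mathcal F_j$ to be the states of stationary mass at least $2\lambda$. The first condition then holds for $H\gtrsim t_{\rm mix}\lambda^{-2}\log(2/\lambda\varepsilon)$, by Hoeffding's inequality for Markov chains (Paulin, 2015). The second is a total variation version of the separation assumption of Kausik et al. (2023).

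## 5 Density estimation for separated mixtures

Under strong separation, small average prediction error can be upgraded to a model of the whole trajectory, including its first steps.

**Theorem 5.1.** Let $D$ be $\delta$-strongly separated, $H=2W$, $\varepsilon\in(0,1)$ and $\ell=\log(72kH/\varepsilon)$. Suppose $\delta^2W\ge C_0\ell$. In time $(SHk/\varepsilon)^{O(\mathfrak m(\ell,\delta^2W))}$, one can output a sampler whose law is within total variation $\varepsilon$ of $D$, with probability $3/4$.

The condition holds once $H\gtrsim\delta^{-2}\log(k/\varepsilon\delta)$, essentially the decoding threshold of Chen et al. (2024). For $\delta=1/8$, $\varepsilon=1/2$ and $S\ge\max\{k,H^5\}$, the exponent matches Theorem 3.2 up to a constant factor.

The proof follows their two-phase plan. Each half of a trajectory supplies a tag, which stands in for the label when we learn the other half. Algorithm 1 lets us compute such tags without knowing the model.

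**Proposition 5.2.** Consider a $\delta$-strongly separated mixture with trajectories of length $W$. Let $\gamma\in(0,1)$, $\ell=\log(3k/\gamma)$ and $\delta^2W\ge C_0\ell$. One can construct a map $\mathsf{tag}$ on trajectories such that:

1. Its construction time, evaluation time and number of values are $(SWk/\gamma)^{O(\mathfrak m(\ell,\delta^2W))}$.
2. The value $\mathsf{tag}(x)$ determines $s_0$ and $s_W$.
3. For some function $\jmath$, which the learner need not know, $\Pr[\jmath(\mathsf{tag}(x))\ne J]\le\gamma$. The probability includes the randomness of the construction.

## A Technical tools

**Lemma A.1.** For two laws $Q,Q'$ of $(X,Y)$, we have $\mathbb E_{X\sim Q}\mathrm{TV}(Q_{Y|X},Q'_{Y|X})\le2\,\mathrm{TV}(Q,Q')$.

*Proof.* The left side equals $\mathrm{TV}(Q,Q_X\otimes Q'_{Y|X})$. Apply the triangle inequality through $Q'$. ∎

**Lemma A.2.** Let $\ell\ge1$, $T\ge C_0\ell$ and $m=4\mathfrak m(\ell,T)$. Then $m\le T$ and $(224^2m/T)^{m/2}\le e^{-\ell}$.

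*Proof.* Put $\Lambda=T/\ell$. Since $\log\Lambda\ge4$, we have $m\le\ell+4\le5\ell\le T$. Hence $224^2m/T\le\sqrt{C_0}/\Lambda\le\Lambda^{-1/2}$. Finally, $\Lambda^{-m/4}\le e^{-\ell}$ by the definition of $m$. ∎

**Lemma A.3.** Let $(C,Y_0,\dots,Y_W)\sim Q$, where $C$ takes $N$ values and determines $Y_0$, and $Y_t\in\mathcal S$. For each $c$, let $K_c$ be the law of a time-varying Markov chain started at $Y_0(c)$. Put $\gamma_1=\mathrm{TV}(Q,Q_C\otimes K)$. From $\lceil NS^2/\gamma^2\rceil$ samples of $Q$, form the chain $\widehat K_c$ whose $t$-th transition is the empirical law of $Y_t$ given $(C,Y_{t-1})$, taken uniform if undefined. In expectation over the samples,
$$\mathbb E_{C}\,\mathrm{TV}(K_C,\widehat K_C)\le2W(\gamma_1+\gamma).$$

*Proof.* Couple the chains step by step. The left side is at most the sum over $t$ of the expected distance between their $t$-th transitions under $Q_C\otimes K$. By Lemma A.1, each term is at most twice the distance between the law of $(C,Y_{t-1},Y_t)$ under $Q_C\otimes K$ and its empirical law. This triple takes at most $NS^2$ values, so the expected distance is at most $\gamma_1+\gamma$. ∎

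We also use the hypercontractive inequality (O'Donnell, 2014): for $f:\{\pm1\}^N\to\mathbb R$ and $q\ge2$,
$$\|f\|_q^2\le\sum_{A\subseteq[N]}(q-1)^{|A|}\widehat f(A)^2.$$

## B Proofs for Section 2

**Proof of Proposition 2.1.** By the chain rule,
$$\sum_t\mathbb E\,\mathrm{KL}\big(P_J(\cdot|s_{t-1})\,\|\,D(\cdot|s_{0:t-1})\big)=I(J;s_{1:H}\mid s_0)\le\log k.$$
By the Pinsker and Jensen inequalities, the conditionals of $D$ have risk at most $\sqrt{\log k/(2H)}\le\varepsilon/2$.

Rounding the parameters gives an $\varepsilon/100$-cover of all mixtures in total variation, of log-cardinality $O(kS^2\log(kSH/\varepsilon))$. With the stated sample size, the minimum distance estimate over this cover (Devroye and Lugosi, 2001) returns $\widehat D$ with $\mathrm{TV}(D,\widehat D)\le\varepsilon/4$. By Lemma A.1, using the conditionals of $\widehat D$ adds at most $\varepsilon/2$ to the risk. ∎

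## C Proofs for Section 3

### C.1 Proof of Proposition 3.3

We take $\chi_{t,i}(u)=(-1)^{\langle a_t+\beta_i,u\rangle}$ for suitable $a_t,\beta_i\in\mathbb F_2^r$.

Draw the $\beta_i$ uniformly. For fixed $u\neq0$, the fraction of $i$ with $\langle\beta_i,u\rangle=1$ lies outside $[1/4,3/4]$ with probability at most $2e^{-b/8}$. Since $2^{r+1}e^{-3r/2}<1$, some choice works for all $u\ne0$. Adding $a_t$ either preserves this fraction or replaces it by its complement. This proves property 1 for any choice of the $a_t$.

Property 2 is vacuous if $d=0$. Otherwise it suffices that
$$\sum_{t\in I}a_t\ne\sum_{i\in I'}\beta_i\qquad\text{whenever }1\le|I|\le d\text{ and }|I'|\le d.$$
There are at most $(eB/d)^{2d}$ such constraints. For uniform $a_t$, each fails with probability $2^{-r}$. Let $y=\log_2(B/r)\ge3$. The function $z\mapsto z\log_2(eB/z)$ is increasing on $(0,B]$, so
$$2d\log_2(eB/d)\le\frac r{4y}\big(y+\log_2(8ey)\big)<r.$$
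Hence some choice satisfies all the constraints. ∎

### C.2 The hard instances

Write $\ell=\log2k$ and $T=\varepsilon^2H$, and set
$$r=\lfloor\log_2k\rfloor,\quad b=12r,\quad R=\lfloor(16\varepsilon)^{-2}\rfloor,\quad \rho=\frac1{2\sqrt R},\quad B=\Big\lceil \frac HR\Big\rceil,\quad n=\Big\lfloor\frac{S-1}{2Hb}\Big\rfloor .$$
Then $\rho\ge8\varepsilon$, $256T\le B\le513T$, $b\le B\le H$ and $n\ge\sqrt S$. Take $\chi$ and $d$ from Proposition 3.3. Since $r\ge\ell/2$, we have $\log_2(B/r)\le3\log(T/\ell)$, and so
$$d+1\ge\max\Big\{1,\frac{\ell}{48\log(T/\ell)}\Big\}\ge\frac{\mathfrak m}{49}.\tag{2}$$

Split the $H$ steps into $B$ consecutive blocks of length at most $R$. The states are a start state and the tuples $(h,i,v,\sigma)\in[H]\times[b]\times[n]\times\{\pm1\}$. Fix a secret $\theta\in\{\pm1\}^{B\times n}$. At step $h$, lying in block $t$, chain $u\in\mathbb F_2^r$ moves as follows.

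1. If $h$ is the first step of its block, draw $(i,v)$ uniformly. Otherwise copy $(i,v)$ from the current state.
2. Draw $\sigma\in\{\pm1\}$ with mean $\rho\,\theta_{t,v}\,\chi_{t,i}(u)$, and move to $(h,i,v,\sigma)$.

States with $h=H$, and any unused states, have the same row as the start state. Let $D_\theta$ be the uniform mixture of these $2^r\le k$ time-homogeneous chains. Below, $\theta$ is uniformly random.

A trajectory is described by $(i_t,v_t,y_t)_{t\le B}$, where $y_t$ lists the signs in block $t$. Let $\mu_{t,\pm}$ be the law of $y_t$ when its entries are independent with mean $\pm\rho$. Write $\mu_{t,\pm}=\bar\mu_t\cdot(1\pm\psi_t)$, where $\bar\mu_t$ is the average of the two laws. Then $|\psi_t|\le1$ and $\mathbb E_{\bar\mu_t}\psi_t=0$. Let $U$ be the law under which all $i_t,v_t,y_t$ are independent, with $i_t,v_t$ uniform and $y_t\sim\bar\mu_t$.

**Lemma C.1.** For every query $\phi$,
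$$\Pr_\theta\big[\,|\mathbb E_{D_\theta}\phi-\mathbb E_U\phi|>n^{-(d+1)/4}\,\big]\le2^{-\sqrt n/4}.$$

*Proof.* Let $\psi_I=\prod_{t\in I}\psi_t(y_t)$ and $g_I=\mathbb E_u\prod_{t\in I}\chi_{t,i_t}(u)$, so that $|g_I|\le1$. By property 2,
$$\frac{dD_\theta}{dU}=\mathbb E_u\prod_t\big(1+\theta_{t,v_t}\chi_{t,i_t}(u)\psi_t(y_t)\big)=1+\sum_{|I|>d}g_I\,\psi_I\prod_{t\in I}\theta_{t,v_t}.$$
Put $\phi_I=\mathbb E_U[\phi\psi_I\mid i_{1:B},v_{1:B}]$. Conditionally on $(i_{1:B},v_{1:B})$, the $\psi_I$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_I\phi_I^2\le1$.

The function $f(\theta)=\mathbb E_{D_\theta}\phi-\mathbb E_U\phi$ has the Fourier expansion
$$f(\theta)=\sum_{|I|>d}\ \sum_{v_I\in[n]^I}n^{-|I|}\,\mathbb E_U[g_I\phi_I\mid v_I]\prod_{t\in I}\theta_{t,v_t}.$$
By Jensen's inequality, the squared coefficients belonging to $I$ sum to at most $n^{-|I|}\mathbb E_U\phi_I^2$. Hypercontractivity with $q=\sqrt n/4\ge2$ gives
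$$\|f\|_q\le(q/n)^{(d+1)/2}\le\tfrac12n^{-(d+1)/4}.$$
Markov's inequality for $|f|^q$ completes the proof. ∎

**Lemma C.2.** Every fixed predictor has risk greater than $\varepsilon$ on $D_\theta$ with probability at least $1/3$ over $\theta$.

*Proof.* Let $\Gamma_h(\theta)$ be its expected error at step $h$, which lies in block $t$. Let $\theta'$ be $\theta$ with row $t$ negated. For each label, the laws of the history before step $h$ under $\theta$ and $\theta'$ are within total variation
$$\mathrm{TV}(\mu_{t,+},\mu_{t,-})\le\sqrt{1-(1-\rho^2)^R}\le\tfrac12 .$$
Here we used that each sign has Bhattacharyya coefficient $\sqrt{1-\rho^2}$. After any common history, the two true transition rows are at distance $\rho$. The triangle inequality gives $\Gamma_h(\theta)+\Gamma_h(\theta')\ge\rho/2$.

This inequality survives truncating both terms at $\rho/2$. Thus $Y=\frac1H\sum_h\min\{\Gamma_h,\rho/2\}$ lies in $[0,\rho/2]$ and has mean at least $\rho/4$. It follows that $\Pr[Y>\rho/8]\ge1/3$. The risk is at least $Y$, and $\rho/8\ge\varepsilon$. ∎

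### C.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Fix the algorithm's random seed, and consider the run in which each query $\phi$ is answered by $\mathbb E_U\phi$. Its queries and output do not depend on $\theta$.

By (2), $n^{-(d+1)/4}\le S^{-c\mathfrak m}$. By Lemma C.1, all these answers are legal for $D_\theta$ except with probability $2^{cS^{1/4}-\sqrt n/4}\le1/20$. By Lemma C.2, the success probability averaged over $\theta$ and the seed is at most $2/3+1/20<3/4$. So it is below $3/4$ for some $\theta$. ∎

**Proof of Theorem 3.2.** Here $R=1$, $B=H$ and $\rho=1/2$, so every step draws a fresh $(i,v)$. By property 1, any two chains have rows at distance at least $\rho/4=1/8$ at every state.

For density estimation, let
$$A_\theta=\Big\{x:\ \max_u\sum_t\sigma_t\,\theta_{t,v_t}\,\chi_{t,i_t}(u)\ge H/4\Big\}.$$
Hoeffding's inequality gives $D_\theta(A_\theta)\ge1-e^{-H/32}$, and $\Pr_\theta[x\in A_\theta]\le ke^{-H/32}$ for every fixed $x$. For any fixed distribution $Q$, it follows that
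$$\mathbb E_\theta[1-\mathrm{TV}(Q,D_\theta)]\le2ke^{-H/32}\le0.01.$$
Hence $\Pr_\theta[\mathrm{TV}(Q,D_\theta)\le1/2]\le0.02$. Use this in place of Lemma C.2 in the preceding proof. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

First take $\sigma\in\{\pm1\}^H$ and $y=\sum_t\sigma_t$. Expanding the product gives
$$y\,e_i(\sigma)=(i+1)e_{i+1}(\sigma)+(H-i+1)e_{i-1}(\sigma).$$
Therefore $i!\,e_i(\sigma)=Q_i(y)$, where the monic Krawtchouk polynomials $Q_i$ satisfy
$$Q_0=1,\qquad Q_1=y,\qquad Q_{i+1}=yQ_i-i(H-i+1)Q_{i-1}.$$
By this recurrence, $Q_m$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(H-i+1)}$, for $1\le i<m$. Its roots are thus real and at most $Z=2\sqrt{mH}$ in absolute value. Since $Q_m$ is even,
$$Q_m(y)=\prod_{i=1}^{m/2}(y^2-\zeta_i^2),\qquad|\zeta_i|\le Z.$$

If $y^2\ge2Z^2$, then $Q_m(y)\ge(y^2/2)^{m/2}$. Moreover, $Q_m(y)$ can be negative only when $y^2\le Z^2$, so $Q_m\ge-Z^m$ everywhere. Together these give, for all $y$,
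$$y^m\le2^{m/2}Q_m(y)+2(2Z^2)^{m/2}.$$
This is the claim for $\sigma$.

For general $z$, draw independent signs with $\mathbb E\sigma_t=z_t$. Multilinearity gives $\mathbb E\,e_m(\sigma)=e_m(z)$, and Jensen's inequality gives $(\sum_tz_t)^m\le\mathbb E\,y^m$. ∎

### D.2 Proof of Theorem 4.2

**Termination.** Let $\Phi=\sum_t\mathbb E_D\|\mathbf e_{s_t}-p_t\|_2^2$. It is nonnegative and initially at most $H$. When an update is made,
$$\mathbb E_D\big[g\cdot(\mathbf 1\{s_t=s'\}-p_t(s'))\big]\ge\eta\qquad\text{and}\qquad|g|\le1.$$
Adding $\eta g\,\mathbf e_{s'}$ therefore lowers $\Phi$ by at least $2\eta^2-\eta^2=\eta^2$. Projection cannot increase the distance to $\mathbf e_{s_t}$.

To control bit lengths, round each projection to a point of a fixed grid in the simplex, within Euclidean distance $\eta^2/8$. This costs less than $\eta^2/2$. Hence there are at most $2H/\eta^2$ updates.

**Running time.** The predictor is stored as its list of updates. To evaluate it on a history, start from the uniform table $(p_t)_t$ and replay the updates in order, skipping those at later times. Each update reads $m$ rows of the current table and rewrites one. Evaluation thus costs $(SH)^{O(m)}$.

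Each round makes at most $(HF)^m$ queries. Given samples, answer each query with a fresh empirical mean. Hoeffding's inequality and a union bound give the stated cost.

**The residual moment.** Let $p$ be the output and fix $(\nu,P)$. Define
$$A_t=\{s':SH\cdot P(s'|s_{t-1})>\lfloor SH\,p_t(s')\rfloor\},\qquad z_t=\mathbf 1\{s_t\in A_t\}-p_t(A_t).$$
On every trajectory, $z_t\in[-1,1]$ and
$$z_t=\sum_{\kappa\in\mathcal K}\xi_{t,\kappa},\qquad\text{where }\mathcal K=\{(s,s',v):SH\cdot P(s'|s)>v\}.$$
The set $\mathcal K$ is unknown to the learner, but it does not depend on the trajectory. At termination every tested moment is at most $3\eta$ in absolute value. So for every $I\subseteq[H]$ of size $m$,
$$\Big|\mathbb E_D\prod_{t\in I}z_t\Big|\le3\eta F^m=H^{-m/2}.$$
Since $m!\binom Hm\le H^m$, Proposition 4.1 yields
$$\mathbb E_D\Big(\sum_tz_t\Big)^m\le(2H)^{m/2}+2(8mH)^{m/2}\le(25mH)^{m/2}.$$
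The integrand is nonnegative and $D\ge w\,\mathbb P_{\nu,P}$. With norms taken under $\mathbb P_{\nu,P}$, we obtain
$$\Big\|\sum_tz_t\Big\|_m\le5\,w^{-1/m}\sqrt{mH}.\tag{3}$$

**From residuals to error.** Write $z_t=d_t+\Delta_t$, where $d_t=P(A_t|s_{t-1})-p_t(A_t)$. The set $A_t$ contains every $s'$ with $P(s'|s_{t-1})>p_t(s')$. Each of its other elements contributes at least $-1/(SH)$ to $d_t$. Hence
$$d_t\ge\mathrm{TV}(p_t,P(\cdot|s_{t-1}))-1/H.$$

Under $\mathbb P_{\nu,P}$, the $\Delta_t$ are martingale differences, each conditionally confined to an interval of length one. Integrating the Azuma–Hoeffding tail $2e^{-2y^2/H}$ gives
$$\mathbb E\Big(\sum_t\Delta_t\Big)^m\le2\,(m/2)!\,(H/2)^{m/2}\le(mH)^{m/2}.$$
Finally, $0\le H\cdot\mathrm{err}_P\le\sum_tz_t-\sum_t\Delta_t+1$. Minkowski's inequality and (3) give
$$\|\mathrm{err}_P\|_m\le(5w^{-1/m}+2)\sqrt{m/H}\le7w^{-1/m}\sqrt{m/H}.\qquad∎$$

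### D.3 Proofs of the corollaries

**Proof of Corollary 4.3.** Theorem 4.2 gives $w_j\,\mathbb E_{\nu_j,P_j}[\mathrm{err}_{P_j}^m]\le(49m/H)^{m/2}$ for each $j$. Summing proves (1). Choose $m$ by Lemma A.2 with $\ell=\log2k$ and $T=\varepsilon^2H$. The right side of (1) is then at most $\varepsilon^m$, and Jensen's inequality bounds the risk by $\varepsilon$. ∎

**Proof of Corollary 4.4.** By (1) and Markov's inequality, $\mathrm{err}_{P_J}\le\lambda\delta/5$ except with probability $\varepsilon$. Consider trajectories that satisfy this bound and the visit condition.

Call a state *frequent* in $x$ if it occurs at least $\lambda H$ times among $s_0,\dots,s_{H-1}$. For such a state $s$, let $\bar p_x(s)$ be the average of the predictions made from $s$. By convexity, $\bar p_x(s)$ is within $\delta/5$ of $P_J(\cdot|s)$.

Declare $x$ and $x'$ different if some state frequent in both has $\mathrm{TV}(\bar p_x(s),\bar p_{x'}(s))>\delta/2$. For equal labels, all these distances are at most $2\delta/5$. For different labels, the separating state gives distance at least $3\delta/5$. ∎

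## E Proofs for Section 5

### E.1 Proof of Proposition 5.2

**Construction.** Let $m=4\mathfrak m(\ell,\delta^2W)$, and run Algorithm 1 with failure probability $\gamma/3$. Draw $M=\lceil6mkS/\gamma\rceil$ fresh *reference* trajectories, and independent uniform times $t_1,\dots,t_{2m}\in[W]$.

For a trajectory $x$ and a time $t$, consider the references with the same state as $x$ at time $t-1$. Let $\iota_t(x)$ be the index of the one whose prediction at time $t$ is closest to that of $x$ in total variation. Set $\iota_t(x)=0$ if there is none. Define
$$\mathsf{tag}(x)=\big(s_0,\,s_W,\,\iota_{t_1}(x),\dots,\iota_{t_{2m}}(x)\big).$$
This takes at most $S^2(M+1)^{2m}$ values. Since $m\le W$, properties 1 and 2 hold.

**Most sampled times are good.** Assume Algorithm 1 succeeded. Call $t$ *good* for a labelled trajectory if $\mathrm{TV}(p_t,P_J(\cdot|s_{t-1}))\le\delta/8$. The fraction $f$ of times that are not good is at most $8\,\mathrm{err}_{P_J}/\delta$. By (1) and Lemma A.2, the probability that at least $m$ of the sampled times are not good is at most
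$$\binom{2m}m\mathbb E f^m\le k\Big(\frac{224^2m}{\delta^2W}\Big)^{m/2}\le\gamma/3.$$

**Good times are covered.** Call a good time $t$ *covered* if it is also good for some reference with the same pair $(J,s_{t-1})$. Let $\pi_{j,s}=\Pr[J=j,\ s_{t-1}=s,\ t\text{ is good}]$. The probability that $t$ is good but not covered is
$$\sum_{j,s}\pi_{j,s}(1-\pi_{j,s})^M\le kS/M.$$
Over the $2m$ sampled times, this totals at most $\gamma/3$.

**Decoding.** Suppose $t$ is good and covered. The prediction of reference $\iota_t(x)$ is within $\delta/4$ of that of $x$, and hence within $3\delta/8$ of $P_J(\cdot|s_{t-1})$. By separation, $J$ is the unique label whose row at $s_{t-1}$ is closest to this prediction. This closest label is a function of $(t,\iota_t(x))$, because the reference also determines $s_{t-1}$.

Let $\jmath$ take the plurality of these labels over the $2m$ times. Outside the three failure events above, more than $m$ of the votes equal $J$. This proves property 3. ∎

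### E.2 Proof of Theorem 5.1

Let $\gamma=\varepsilon/(24H)$. Each of the halves $s_{0:W}$ and $s_{W:H}$ is a $\delta$-strongly separated mixture with label $J$. Apply Proposition 5.2 to each, obtaining tags $C=\mathsf{tag}(s_{0:W})$ and $C'=\mathsf{tag}'(s_{W:H})$ with decoders $\jmath$ and $\jmath'$. Both tags determine $s_W$. The fits below use fresh samples, and all bounds hold in expectation over the learner's randomness.

**The second half.** Given $(J,s_{0:W})$, the second half follows chain $J$ from $s_W$. Let $K_C$ be chain $\jmath(C)$ started from $s_W$. Replacing $J$ by $\jmath(C)$ changes the law of $(C,s_{W:H})$ by at most $\gamma$. Lemma A.3 gives $\widehat K$ with $\mathbb E\,\mathrm{TV}(K_C,\widehat K_C)\le4W\gamma$. The empirical law of $C$ on the same samples has error at most $\gamma$.

Draw $C$ from this empirical law and then $s_{W:H}\sim\widehat K_C$. This reproduces the law of the second half to within $(4W+2)\gamma$.

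**The first half.** Given $(J,s_{W:H})$, the sequence $s_W,s_{W-1},\dots,s_0$ is a time-varying Markov chain determined by $(J,s_W)$. Let $K'_{C'}$ be this chain with $J$ replaced by $\jmath'(C')$. If that label cannot reach $s_W$, let it be an arbitrary chain started from $s_W$. The replacement changes the law of the whole trajectory by at most $\gamma$. Lemma A.3 gives $\widehat K'$ with $\mathbb E\,\mathrm{TV}(K'_{C'},\widehat K'_{C'})\le4W\gamma$.

**The sampler.** Generate the second half as above, compute its tag $C'$, and generate the first half backwards from $\widehat K'_{C'}$. By the triangle inequality and data processing, the expected total variation distance from $D$ is at most
$$(8W+3)\gamma\le6H\gamma=\varepsilon/4.$$
Markov's inequality gives success probability $3/4$. The sample size and running time are polynomial in $S$, $H$, $1/\gamma$ and the bounds of Proposition 5.2, which gives the stated complexity. ∎
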